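\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\begin{document}

\title{The vanishing-delay limit of backward delayed systems: fully nonlinear equations via the advanced stochastic differential equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Backward stochastic differential equations with a short delay $\delta$ and Lipschitz constant $C$ are usually solved under a bound on $C^2\delta$. We ask what remains of the delay when $\delta\to0$ with $C^2\delta$ fixed, and answer the question for scalar equations. First, the solution converges to that of a fully nonlinear parabolic equation, whose Hamiltonian is given by a delayed cell problem. Neither convexity nor smallness of $C^2\delta$ is needed. Second, the limit is always uniformly parabolic, although averaging the generator gives a different equation which can be ill posed. Both results rest on estimates, uniform in $\delta$, for the adjoint time-advanced stochastic differential equation (ASDE). Third, we work out three examples. Short memory in the state produces drift ambiguity, and short memory in the martingale integrand produces a $G$-expectation. For an exponential moving average, the two extreme variances are exactly the principal eigenvalues of the Ornstein--Uhlenbeck operator on two half-lines.
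\end{abstract}

\section{Introduction}
Consider the backward stochastic differential equation (BSDE) with delay
\begin{equation}\label{intro}
-dy(t)=f(t,y(t),y(t-\delta),z(t),z(t-\delta))\,dt-z(t)\,dW(t),\qquad y(T)=\xi,
\end{equation}
of the type studied by Delong and Imkeller \cite{di}. Chen and Huang \cite{ch} identified its adjoint as a time-advanced stochastic differential equation (ASDE). They solved both equations by a contraction, which requires $C^2\delta$ to be below a numerical constant, where $C$ is the Lipschitz constant of $f$. Two observations lead to our question: (i) this condition allows $C$ to grow like $\delta^{-1/2}$; (ii) over a time $\delta$, an It\^o process moves by about $\delta^{1/2}$. At the edge of the admissible range, the delayed terms therefore have an effect of order one, however short the delay is. \emph{What is the limit of Eq.(\ref{intro}) as $\delta\to0$ with $C^2\delta$ fixed?}

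To treat pointwise and distributed delays together, we fix a probability measure $\alpha$ on $[0,\infty)$ and put
$$D_\delta u(t)=\frac1{\sqrt\delta}\Big(u(t)-\int u(t-\delta r)\,\alpha(dr)\Big).$$
With $X(t)=x+W(t)\in\R^d$ and $y$ real valued, we study
\begin{equation}\label{main}\left\{\begin{aligned}
-dy(t)&=f\big(t,X(t),y(t),z(t),D_\delta y(t),D_\delta z(t)\big)dt-z(t)\cdot dW(t),\quad t\in[0,T],\\
y(T)&=h(X(T)),\\
y(t)&=\varphi(t),\quad z(t)=\psi(t),\quad t<0.
\end{aligned}\right.\end{equation}
Theorem \ref{limit} states that $y(t)\to u(t,X(t))$, where
$$\partial_tu+\tfrac12\Delta u+H(t,x,u,\nabla u,\nabla^2u)=0,\qquad u(T,\cdot)=h .$$
Thus the delay in $z$ survives as a nonlinearity in the second derivative.

One might try to find $H$ by writing $z\approx\nabla u(t,X)$, so that $D_\delta z$ is $\nabla^2u$ times a Gaussian vector, and then averaging $f$. This gives the wrong answer, and for large Lipschitz constants it need not even give a parabolic equation. The terminal condition must be met almost surely, and this forces a correction of size $\sqrt\delta$ in $z$, which changes $D_\delta z$ by order one. We prove that the corrected equation is uniformly parabolic for every Lipschitz constant. The three examples of \cite{ch}, in this scaling, illustrate the result.\vspace{0.2cm}

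{\it Example 1.1} (\emph{Recursive utility with moving average}) Delong \cite{d} modelled aversion to volatility through a moving average of $z$. Take the exponential average $\alpha(dr)=e^{-r}dr$ and the penalty $f=-k|D_\delta z|$ with $k>0$. The utility then converges to the worst-case expectation over all volatilities $\sigma$ with
$$\nu(-k)\le\sigma^2\le\nu(k),$$
where $\nu(k)$ is the principal Dirichlet eigenvalue of $-\frac12\partial_x^2+x\partial_x$ on $(k,\infty)$. An agent who is certain of the Wiener measure ends up with the ambiguous-volatility utility of Epstein and Ji \cite{ej}.\vspace{0.2cm}

{\it Example 1.2} (\emph{Pension fund with delayed surplus}) In the model of Federico \cite{f}, a fund pays its members a function of its recent growth. If it pays at the rate $k\delta^{-1/2}(y(t)-y(t-\delta))^+$, then the reserve needed for a terminal guarantee converges to the reserve of a fund that pays no surplus but knows the risk premium only up to $\pm k/\sqrt{2\pi}$.\vspace{0.2cm}

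{\it Example 1.3} (\emph{Linear delayed system}) Let $f=v(t)\delta^{-1/2}(z(t)-z(t-\delta))$, where $|v(t)|\le k$ is a control. No constant control has any effect in the limit. The optimal value, however, converges to a $G$-expectation of Peng \cite{p}, with extreme variances $1\pm2\sqrt{2/\pi}\,k+(2-4/\pi)k^2+o(k^2)$.\vspace{0.2cm}

Earlier work on delayed BSDEs treats solvability under smallness or structural conditions \cite{cn,di,dgmz,zz}, semilinear path-dependent Kolmogorov equations \cite{cdmz}, and small noise at a fixed delay \cite{mat}. We know of no treatment of the present limit. In the second-order BSDEs of \cite{cstv}, the diffusion coefficient of $z$ is an extra unknown. Eq.(\ref{main}) has no such unknown.

The closest results come from hedging with frictions. The Gaussian average described above is the analogue of Leland's modified volatility \cite{l}, which loses parabolicity for large costs \cite{ap}. Cai and Fukasawa \cite{cf} use homogenization to analyse prescribed continuous strategies that replicate asymptotically. Barles and Soner \cite{bs} derive a nonlinear Black--Scholes equation from utility maximization. Volatility uncertainty arises as a limit of binomial super-replication prices in Kusuoka \cite{k}, for transaction costs, and in Dolinsky and Zouari \cite{dz}, for delayed information. In Eq.(\ref{main}), by contrast, the noise is Brownian from the start, replication is exact, and the generator need not be convex. We borrow Kusuoka's device of a martingale that stays close to the underlying process, the perturbed test functions of Evans \cite{e}, and the pattern of the convergence proof of Barles and Souganidis \cite{bso}.

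Section 2 contains the estimates for the ASDE and their consequences at a fixed delay. Section 3 constructs $H$ and proves the limit theorem. Sections 4--6 deal with the three examples.

\section{Notations and Preliminaries}
We work on the $d$-dimensional Wiener space with its augmented filtration $\{\mathcal F_t\}$, and write $\E_t=\E[\,\cdot\,|\mathcal F_t]$. Processes are progressively measurable. We assume throughout that $\int e^{\kappa r}\alpha(dr)<\infty$ for some $\kappa>0$, and set
$$\bar\alpha(r)=\alpha((r,\infty)),\qquad m=\int r\,\alpha(dr)=\int_0^\infty\bar\alpha(r)dr,\qquad D=D_1 .$$
On an interval with right end $T$, define
$$D^*_\delta v(t)=\frac1{\sqrt\delta}\Big(v(t)-\E_t\int v(t+\delta r)1_{\{t+\delta r\le T\}}\alpha(dr)\Big).$$
If $u$ vanishes before time $t$ and the products are integrable, Fubini's theorem gives
\begin{equation}\label{adj}
\E_t\int_t^Tv\cdot D_\delta u\,ds=\E_t\int_t^Tu\cdot D_\delta^*v\,ds .
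\end{equation}
In this section we allow a random generator:
\begin{equation}\label{gen}
-dy=f(t,y,z,D_\delta y,D_\delta z)dt-z\cdot dW\ \text{ on }[t_0,T],\qquad y(T)=\xi .
\end{equation}
The values of $(y,z)$ before $t_0$ are prescribed and are called the \emph{history}. A solution is required to satisfy $\E[\sup_{[t_0,T]}|y|^2+\int_{t_0}^T|z|^2dt]<\infty$.

\textbf{(H2.1)} The real-valued generator $f$ is $K$-Lipschitz in each of its last four arguments, and $\E\int_{t_0}^T|f(t,0,0,0,0)|^2dt<\infty$.

\textbf{(H2.2)} $\xi\in L^2(\mathcal F_T)$. The history is $\mathcal F_{t_0}$-measurable and is bounded by a square integrable random variable.\vspace{0.2cm}

We call $f$ \emph{reduced} if it depends only on $(\omega,t)$ and $D_\delta z$. Fix $\delta_0\in(0,1]$ such that $4K\sqrt{\delta_0}\le\kappa/2$ and $\int e^{4K\sqrt{\delta_0}\,r}\alpha(dr)\le2$. Constants $C$ do not depend on $\delta$, while constants $C_\delta$ may.

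Let $\beta_1,\beta_2$ be real processes and $\gamma_1,\gamma_2$ be $\R^d$-valued processes, all bounded by $K$. The adjoint equation of \cite{ch} takes the form
\begin{equation}\label{asde}
dp=\big(\beta_1p+D^*_\delta(\beta_2p)\big)dt+\big(\gamma_1p+D^*_\delta(\gamma_2p)\big)\cdot dW,\qquad p(t_0)=1 .
\end{equation}

\begin{lem}\label{pos}
For $\delta\le\delta_0$, the ASDE (\ref{asde}) has a positive solution of the form $dp=p(\rho\,dt+\theta\cdot dW)$ with $|\rho|,|\theta|\le4K\delta^{-1/2}$. If $\beta_1=\beta_2=0$ and $\gamma_1=0$, this holds for every $\delta>0$, with $\rho=0$ and $|\theta|\le2K\delta^{-1/2}$.
\end{lem}
\begin{proof}
Given $(\rho,\theta)$ with these bounds, let $p$ be the corresponding exponential and write $p(t,s)=p(s)/p(t)$. Define
$$\tilde\rho=\beta_1+p^{-1}D_\delta^*(\beta_2p),\qquad\tilde\theta=\gamma_1+p^{-1}D_\delta^*(\gamma_2p).$$
Since $\E_tp(t,t+\delta r)\le e^{4K\sqrt\delta r}$, both are bounded by $K+3K\delta^{-1/2}\le4K\delta^{-1/2}$. For two inputs, let $n(t)$ be the $L^\infty(\Omega)$ norm of their difference at time $t$. The ratio $p(t,s)$ involves the input only on $[t,s]$, so the usual estimate for linear SDEs gives
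$$\E_t|p(t,s)-p'(t,s)|^2\le C_\delta\int_t^Tn(s')^2ds'.$$
The outputs therefore satisfy $\tilde n(t)^2\le C_\delta\int_t^Tn(s')^2ds'$. Hence the map is a contraction for the norm $\operatorname{ess\,sup}_te^{\mu t}n(t)$ when $\mu$ is large, and its fixed point solves (\ref{asde}). In the special case we use inputs with $\rho=0$, for which $\E_tp(t,s)=1$.
\end{proof}

From now on $p$ denotes a solution given by Lemma \ref{pos}, and $p(t,s)=p(s)/p(t)$. In the special case, $d\Q=p(T)d\mathbb P$ is a probability under which $W$ has the drift
$$\theta(t)=\delta^{-1/2}\Big(\gamma_2(t)-\E^\Q_t\int\gamma_2(t+\delta r)1_{\{t+\delta r\le T\}}\alpha(dr)\Big).$$
This drift is large, but it almost cancels on integration:
\begin{equation}\label{shadow}
\big|\E_t^\Q W(T)-W(t)\big|=\delta^{-1/2}\Big|\E_t^\Q\int_t^T\bar\alpha\Big(\frac{s-t}\delta\Big)\gamma_2(s)ds\Big|\le Km\sqrt\delta .
\end{equation}
The next lemma uses the same cancellation in the general case.

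\begin{lem}\label{unif}
There are $\delta_1\in(0,\delta_0]$ and $C$, depending only on $K,\alpha,d$ and an upper bound for $T$, such that for $\delta\le\delta_1$ and $t_0\le t\le s\le T$,
\begin{align}
\E_t\big[p(t,s)|W(s)-W(t)|^j\big]&\le C(\delta+s-t)^{j/2},\qquad j=0,\dots,4,\label{mom}\\
\E_t\Big[p(t,s)\Big|\int_t^sg\cdot dW\Big|\Big]&\le C(\delta+s-t)\qquad\text{whenever }|g|\le\sqrt\delta .\label{mom2}
\end{align}
\end{lem}
\begin{proof}
Put $\varrho(r)=(1+r)^5e^{\kappa r/2}$, so that $\int(1+r)\varrho(r)\alpha(dr)<\infty$. Girsanov's theorem and the bounds on $\rho,\theta$ give
\begin{equation}\label{short}
\E_s\big[p(s,s')\big(1+\delta^{-1/2}|W(s')-W(s)|\big)^5\big]\le C\varrho(r),\qquad s\le s'\le s+\delta r .
\end{equation}
Fix $t\le s_1\le T$. Let $M\ge1$, to be chosen below, and assume $M\delta\le1$. Set
$$\ell^2=M\delta+s_1-t,\qquad\chi(x)=(1+|x|^2/\ell^2)^2 .$$
Then $\sqrt\delta\le\ell\le\sqrt{1+T}$, $|\nabla^j\chi|\le C\ell^{-j}\chi$ for $j=1,2$, and $\chi(x+x')\le C\chi(x)(1+|x'|/\ell)^4$. Let $U(s)$ and $V(s)$ be the values of $\chi$ and $\nabla\chi$ at $W(s)-W(t)$. For $t\le s\le s'$,
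\begin{equation}\label{incr}
|U(s')-U(s)|+|V(s')-V(s)|\le C\sqrt\delta\,\ell^{-2}U(s)\big(1+\delta^{-1/2}|W(s')-W(s)|\big)^5 .
\end{equation}
Let $\E_A$ denote expectation given an event $A\in\mathcal F_t$ of positive probability, and put $N(s)=\sup_{t\le s'\le s}\E_A[p(t,s')U(s')]$, which is finite. By It\^o's formula and (\ref{adj}),
\begin{align*}
\E_A[p(t,s)U(s)]=1&+\E_A\int_t^sp(t,s')\big(\tfrac12\Delta\chi+\beta_1U+\gamma_1\cdot V\big)ds'\\
&+\E_A\int_t^Tp(t,s')\big(\beta_2D_\delta(U1_{[t,s]})+\gamma_2\cdot D_\delta(V1_{[t,s]})\big)ds' .
\end{align*}
The first integral contributes at most $C\ell^{-2}\int_t^sN$. In the second, fix the variable $r$ in the definition of $D_\delta$ and consider the two times $s'-\delta r$ and $s'$.

If both lie in $[t,s]$, then (\ref{short}) and (\ref{incr}) bound the mean of the integrand by $C\varrho(r)\ell^{-2}N(s')$. If exactly one does, the mean is at most $C\varrho(r)\delta^{-1/2}\ell^{-1}N(s)$, and such $s'$ form a set of measure at most $2\delta r$. If neither does, the integrand vanishes. Integrating in $r$ and using $\sqrt\delta/\ell\le M^{-1/2}$, we obtain
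$$N(s)\le1+C\ell^{-2}\int_t^sN(s')ds'+CM^{-1/2}N(s),$$
with $C$ independent of $M$. Choose $M$ with $CM^{-1/2}\le\frac12$, and let $\delta_1=\min(\delta_0,1/M)$. Since $s_1-t\le\ell^2$, Gronwall's lemma gives $N(s_1)\le C$. As $A$ is arbitrary and $|x|^j\le\ell^j\chi(x)$, this proves (\ref{mom}).

On an interval $[s',s'']$ of length at most $\delta$, Girsanov's theorem gives $\E_{s'}[p(s',s'')|\int_{s'}^{s''}g\cdot dW|]\le C\delta$. Split $[t,s]$ into at most $1+(s-t)/\delta$ such intervals, and apply (\ref{mom}) with $j=0$ before and after each one. This proves (\ref{mom2}).
\end{proof}

The duality of \cite{ch} now becomes a comparison formula. It has an extra term that accounts for the past.

\begin{lem}\label{comp}
Assume (H2.1) and (H2.2). Let $\delta\le\delta_0$, or let $f$ be reduced and $\delta$ arbitrary. Let $(y,z)$ solve (\ref{gen}), and let $(y',z')$, with a history of its own, satisfy
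$$-dy'=\big(f(t,y',z',D_\delta y',D_\delta z')-e(t)\big)dt-z'\cdot dW .$$
Suppose that $\sup|y'|$, $(\int|z'|^2dt)^{1/2}$ and $\int|e|dt$ lie in $L^j$ for some $j>1$. Put $\hat y=y-y'$ and $\hat z=z-z'$. Then there is a process $p$ as in Lemma \ref{pos} such that, for each $t\in[t_0,T]$,
\begin{equation}\label{dual}
\hat y(t)=\E_t\Big[p(t,T)\hat y(T)+\int_t^Tp(t,s)\big(e(s)+e_t(s)\big)ds\Big],
\end{equation}
where
$$|e_t(s)|\le K\delta^{-1/2}\int_{\{s-\delta r<t\}}(|\hat y|+|\hat z|)(s-\delta r)\,\alpha(dr).$$
If $f$ is reduced, $p$ belongs to the special case of Lemma \ref{pos}. If $\delta\le\delta_1$ and $|\hat y|+|\hat z|\le R$ before time $t$, with $R$ being $\mathcal F_t$-measurable, then $e_t$ contributes at most $C\sqrt\delta R$ to (\ref{dual}).
\end{lem}
\begin{proof}
Changing one argument at a time, write the difference of the two values of $f$ as $\beta_1\hat y+\gamma_1\cdot\hat z+\beta_2D_\delta\hat y+\gamma_2\cdot D_\delta\hat z$, with coefficients bounded by $K$. Take the corresponding $p$, and put
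$$e_t=\beta_2D_\delta(\hat y1_{(-\infty,t)})+\gamma_2\cdot D_\delta(\hat z1_{(-\infty,t)}).$$
Apply It\^o's formula to $p\hat y$ on $[t,T]$. The stochastic integral is a martingale because $\sup p$ has all moments. By (\ref{adj}), all drift terms except $-p(e+e_t)$ cancel in conditional mean. The last assertion follows from (\ref{mom}) and $\int_t^\infty\bar\alpha((s-t)/\delta)ds=m\delta$.
\end{proof}

We need solvability without a bound on $K$. It follows by the method of continuation (compare \cite{hp}).

\begin{lem}\label{exist}
Under (H2.1) and (H2.2), Eq.(\ref{gen}) has a unique solution for $\delta\le\delta_0$. If $f$ is reduced, this holds for all $\delta$.
\end{lem}
\begin{proof}
In Lemma \ref{comp}, take square integrable pairs with equal histories. Put
$$\mathcal D=\E\Big[|\hat y(T)|^2+\int_{t_0}^T|e|^2ds\Big],\qquad J(t)=\E\Big(\int_{t_0}^t(|\hat y|+|\hat z|)ds\Big)^2 .$$
The bound on $e_t$ is $\mathcal F_t$-measurable, and $\E_tp(t,s)^2\le C_\delta$. Hence (\ref{dual}) gives $\E|\hat y(t)|^2\le C_\delta(\mathcal D+J(t))$. The equation between $t_0$ and $t$, together with It\^o's isometry, gives the same bound for $\E\int_{t_0}^t|\hat z|^2ds$.

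Let $I(t)=\E\int_{t_0}^t(|\hat y|^2+|\hat z|^2)ds$, with $I=0$ before $t_0$. Splitting the integral in $J(t)$ at $t-\varepsilon$ yields
$$I(t)\le C_\delta\big(\mathcal D+I(t-\varepsilon)+\varepsilon I(t)\big).$$
For small $\varepsilon$, finitely many iterations give $I(T)\le C_\delta\mathcal D$. This proves uniqueness, and the constant is the same for all generators satisfying (H2.1).

Suppose that, for some $\lambda\in[0,1]$, the equation with generator $\lambda f+e$ is solvable for every square integrable process $e$. This is true for $\lambda=0$. Send a square integrable pair $(Y,Z)$ with the given history to the solution with generator $\lambda f+e+\varepsilon f(t,Y,Z,D_\delta Y,D_\delta Z)$. By the estimate above, this map is a contraction of $L^2(dt\times d\mathbb P)$ for $\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ does not depend on $\lambda$. We reach $\lambda=1$ in finitely many steps.
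\end{proof}

Finally, we bound $z$. For $a\in\R^d$ and $[t,t+\varepsilon]\subset[t_0,T]$, consider the shift $\tau\omega=\omega+a\int_0^\cdot1_{[t,t+\varepsilon]}ds$.

\begin{lem}\label{zb}
Assume (H2.1) and (H2.2), and let $\delta\le\delta_1$ or $f$ be reduced. Suppose that for each such shift there are deterministic bounds
$$|\xi\circ\tau-\xi|\le l_0,\qquad|f(\tau\omega,s,\cdot)-f(\omega,s,\cdot)|\le l(s),\qquad l_0+\int_t^Tl(s)ds\le\Lambda\varepsilon|a| .$$
Then $|z|\le C\Lambda$ almost everywhere. If $f$ is reduced, one can take $C=1$.
\end{lem}
\begin{proof}
By the Cameron--Martin theorem, $(y',z')=(y,z)\circ\tau$ satisfies the assumptions of Lemma \ref{comp} for $1<j<2$, with
$$\big|e(s)-a\cdot z'(s)1_{[t,t+\varepsilon]}(s)\big|\le l(s).$$
It coincides with $(y,z)$ up to time $t$. Thus (\ref{dual}) gives
$$\Big|\varepsilon^{-1}\E_t\int_t^{t+\varepsilon}p(t,s)\,a\cdot z'(s)ds\Big|\le C\Lambda|a|,$$
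where $C$ bounds $\E_tp(t,s)$. Now $z'(s)=z(t)+(z(s)-z(t))\circ\tau$. H\"older's inequality gives
$$\E\big[p(t,s)\,|z(s)-z(t)|\circ\tau\big]\le C_{\delta,a}\|z(s)-z(t)\|_{L^2},$$
and we also have $|\E_tp(t,s)-1|\le C_\delta(s-t)$. At each Lebesgue point $t$ of $s\mapsto z(s)\in L^2$ it follows that
\begin{equation}\label{grad}
\varepsilon^{-1}\E_t\int_t^{t+\varepsilon}p(t,s)\,a\cdot z(s)\circ\tau\,ds\longrightarrow a\cdot z(t)\quad\text{in }L^1\text{ as }\varepsilon\to0,
\end{equation}
even though $p$ depends on $\varepsilon$. It remains to let $a$ range over a countable dense set.
\end{proof}

\section{Vanishing-delay limit for the backward stochastic system}
We return to Eq.(\ref{main}) under the following assumptions.

\textbf{(H3.1)} The function $f(t,x,y,z,\bar y,\bar z)$ is deterministic and $K$-Lipschitz in each argument other than $t$. It has a modulus of continuity $\varpi$ in $t$, uniform in the other arguments, and $f(t,x,0,0,0,0)$ is bounded.

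\textbf{(H3.2)} The function $h$ is bounded and Lipschitz. The functions $\varphi,\psi$ are deterministic, measurable and bounded.\vspace{0.2cm}

We first define the Hamiltonian. Extend $W$ by zero to negative times, and put
$$B(s)=DW(s)=\int_0^s\bar\alpha(s-s')dW(s').$$
Fix $\pi=(t,x,y,q)\in[0,T]\times\R^d\times\R\times\R^d$ and a symmetric $d\times d$ matrix $\Gamma$. The \emph{cell problem} of length $L>0$ asks for a number $c_L$ and a square integrable process $\zeta$, zero at negative times, such that
\begin{equation}\label{cell}
\int_0^Lf\big(\pi,\,q\cdot B(s),\,\Gamma B(s)+D\zeta(s)\big)ds=c_L+\int_0^L\zeta\cdot dW .
\end{equation}
This is Eq.(\ref{gen}) with $\delta=1$, $\xi=0$ and a reduced generator, so it has a unique solution. A shift $\tau$ changes $B$ by a deterministic function whose $L^1$ norm is at most $m\varepsilon|a|$. Lemma \ref{zb} therefore gives, for every $L$,
\begin{equation}\label{zeta}
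|\zeta|\le Km(|q|+|\Gamma|).
\end{equation}

\begin{thm}\label{ham}
(Effective Hamiltonian) Under (H3.1), the limit $H(\pi,\Gamma)=\lim_{L\to\infty}c_L/L$ exists, and
\begin{equation}\label{rate}
|c_L-LH(\pi,\Gamma)|\le C_{\alpha,d}\,K(1+K)(|q|+|\Gamma|)\qquad\text{for all }L>0.
\end{equation}
The function $F(\pi,\Gamma)=\frac12\tr\Gamma+H(\pi,\Gamma)$ is Lipschitz in $(x,y,q,\Gamma)$ and has modulus $\varpi$ in $t$. It is uniformly elliptic: for every nonnegative definite matrix $A$,
\begin{equation}\label{ell}
F(\pi,\Gamma+A)-F(\pi,\Gamma)\ge\lambda_0\tr A,\qquad\lambda_0=\tfrac12\mathbb P\big(\mathcal N\ge2K(m+1)+1\big),
\end{equation}
where $\mathcal N$ is a standard normal variable.
\end{thm}
\begin{proof}
Each use of Lemma \ref{comp} in this proof produces a probability $\Q$ under which $W$ has drift at most $2K$. In particular $\E^\Q|W(s)-W(s')|\le C_d(1+K)(1+|s-s'|)$, and so $\E^\Q|B(s)|\le C$. Comparison with the pair $(0,0)$ gives $c_L=O(L)$.

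Let $\zeta$ solve the cell problem of length $L$. Let $\zeta'$ solve the one of length $L'$ driven by $W(L+\cdot)-W(L)$. Define $\tilde\zeta=\zeta$ before $L$ and $\tilde\zeta=\zeta'(\cdot-L)$ afterwards. Adding the two identities gives
$$\int_0^{L+L'}\big(f(\pi,q\cdot B,\Gamma B+D\tilde\zeta)-e\big)ds=c_L+c_{L'}+\int_0^{L+L'}\tilde\zeta\cdot dW .$$
Here $e=0$ before $L$, and for $s>L$ the bound (\ref{zeta}) shows that
$$|e(s)|\le K(|q|+|\Gamma|)\int_{\{r>s-L\}}\big(|W(L)-W(s-r)|+Km\big)\alpha(dr).$$
Since $\int r(1+r)\alpha(dr)<\infty$, Lemma \ref{comp} yields
$$|c_{L+L'}-c_L-c_{L'}|\le\E^\Q\int_0^{L+L'}|e|ds\le C_*,$$
where $C_*$ is the right side of (\ref{rate}). We conclude by Hyers' argument \cite{hy}. The sequence $2^{-n}c_{2^nL}$ is Cauchy, and its limit is within $C_*$ of $c_L$. That limit is additive and locally bounded in $L$, hence linear. This proves (\ref{rate}).

Comparing two cell problems of the same length, we find
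$$|c_L-c'_L|\le L\big(\varpi(|t-t'|)+C|x-x'|+C|y-y'|+C|q-q'|+C|\Gamma-\Gamma'|\big),$$
which gives the continuity assertions.

For (\ref{ell}), put $Z=\Gamma W+\zeta$. By It\^o's formula, (\ref{cell}) becomes
$$\tfrac12W(L)\cdot\Gamma W(L)+\int_0^Lf(\pi,q\cdot B,DZ)ds=c_L+\tfrac12L\tr\Gamma+\int_0^LZ\cdot dW .$$
In this form $\Gamma$ enters the terminal value but not the generator. Lemma \ref{comp} and (\ref{rate}) therefore give, as $L\to\infty$,
\begin{equation}\label{quad}
L\big(F(\pi,\Gamma+A)-F(\pi,\Gamma)\big)=\tfrac12\E^\Q[W(L)\cdot AW(L)]+O(1).
\end{equation}
By (\ref{shadow}), the $\Q$-martingale $S(s)=\E^\Q_sW(L)$ stays within $Km$ of $W$. For a unit vector $a$ and an integer $L$,
\begin{align*}
\E^\Q(a\cdot W(L))^2&\ge\sum_{j=0}^{L-1}\E^\Q\big(a\cdot(S(j+1)-S(j))\big)^2\\
&\ge\sum_{j=0}^{L-1}\Q\big(a\cdot(W(j+1)-W(j))\ge2Km+1\big)\ge2\lambda_0L,
\end{align*}
where the last step uses the bound $2K$ on the drift. Diagonalize $A$, insert this in (\ref{quad}), and let $L\to\infty$.
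\end{proof}

The limit equation is
\begin{equation}\label{pde}
\partial_tu+F(t,x,u,\nabla u,\nabla^2u)=0\ \text{ on }[0,T)\times\R^d,\qquad u(T,\cdot)=h .
\end{equation}
We use the standard fact that (\ref{pde}) has at most one bounded, uniformly continuous viscosity solution when $F$ is continuous, degenerate elliptic and globally Lipschitz in $(x,y,q,\Gamma)$, with $F(t,x,0,0,0)$ bounded (see \cite{ggis} and \cite[Sections 5.D and 8]{cil}). Our main result is the following.

\begin{thm}\label{limit}
(Vanishing-delay limit) Let (H3.1) and (H3.2) hold, and let $(y^\delta,z^\delta)$ solve Eq.(\ref{main}). Then Eq.(\ref{pde}) has a bounded, uniformly continuous viscosity solution $u$. The pairs $(y^\delta,z^\delta)$ are bounded uniformly for small $\delta$, and
$$\lim_{\delta\to0}\E\sup_{0\le t\le T}|y^\delta(t)-u(t,X(t))|^2=0 .$$
Suppose in addition that $f$ is independent of $x$ and convex in $(y,z,\bar y,\bar z)$, and that $h(x)+C|x|^2$ is convex for some $C$. Then $z^\delta\to\nabla u(\cdot,X)$ in $L^2(dt\times d\mathbb P)$.
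\end{thm}
\begin{proof}
\emph{Step 1: compactness.} Consider Eq.(\ref{main}) on $[t,T]$ with $X(s)=x+W(s)-W(t)$. Let $u^\delta(t,x)$ be the value of $y(t)$ when the history is zero. It is deterministic, since the solution can be constructed in the filtration of $W(\cdot)-W(t)$. Apply Lemma \ref{comp} and (\ref{mom}), first against $(0,0)$ and then against the solution started from $x'$. This gives
$$|u^\delta|\le C,\qquad|u^\delta(t,x)-u^\delta(t,x')|\le C|x-x'|.$$

Now allow any bounded deterministic history. Lemma \ref{zb} gives $|z|\le C$. The solution on $[s,T]$ with the same $X$ and with zero history before $s$ has initial value $u^\delta(s,X(s))$. This is clear if $X(s)$ is replaced by an $\mathcal F_s$-measurable variable with finitely many values, and it follows in general from (\ref{dual}) by approximation. The last assertion of Lemma \ref{comp} then gives
$$|y(s)-u^\delta(s,X(s))|\le C\sqrt\delta\,\Big(1+\sup_{s'\le s}|y(s')|\Big).$$
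For small $\delta$, taking the supremum over rational $s$ shows that $|y|\le C$. Hence
\begin{equation}\label{flow}
|y(s)-u^\delta(s,X(s))|\le C\sqrt\delta\quad\text{a.s., for each }s\in[t,T].
\end{equation}
On $[t,s]$, compare $(y,z)$ with the constant pair $(u^\delta(s,x),0)$, whose history is the same constant pair. The error $e$ is bounded, so (\ref{mom}) and (\ref{flow}) give
$$|u^\delta(t,x)-u^\delta(s,x)|\le C\sqrt{\delta+s-t}.$$
By the Arzel\`a--Ascoli argument, every sequence $\delta\to0$ has a subsequence along which $u^\delta$ converges locally uniformly. The limit $u$ is bounded and uniformly continuous, and $u(T,\cdot)=h$.

\emph{Step 2: a corrected test function.} Let $\Psi$ be smooth with bounded derivatives. Suppose that $u\le\Psi$, with equality at a point $(t,x)$ where $t<T$. Evaluate $b=\partial_t\Psi$, $q=\nabla\Psi$ and $\Gamma=\nabla^2\Psi$ at that point, and let $\pi=(t,x,u(t,x),q)$. Take $\delta\le\eta\le\min(1,T-t)$. Constants may now depend on $\Psi$, but not on $\eta$ or $\delta$.

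Put $w(s)=W(s)-W(t)$ for $s\ge t$, and $w=0$ before $t$. Let $\zeta$ solve (\ref{cell}) with $L=\eta/\delta$ for the Brownian motion $\delta^{-1/2}w(t+\delta\,\cdot)$, and define
$$\zeta^\delta(s)=\sqrt\delta\,\zeta\Big(\frac{s-t}\delta\Big),\qquad\bar f=f(\pi,\,q\cdot D_\delta w,\,\Gamma D_\delta w+D_\delta\zeta^\delta).$$
Then $|\zeta^\delta|\le C\sqrt\delta$ by (\ref{zeta}), and rescaling (\ref{cell}) gives $\int_t^{t+\eta}\bar f\,ds=\delta c_L+\int_t^{t+\eta}\zeta^\delta\cdot dW$. Set $R=0$ before $t$, and for $s\in[t,t+\eta]$ set
$$R(s)=\delta c_L+\tfrac12(t+\eta-s)\tr\Gamma+\tfrac12w(s)\cdot\Gamma w(s)+\int_t^s\zeta^\delta\cdot dW-\int_t^s\bar f\,ds'.$$
On $(-\infty,t+\eta]$ define
$$y'=u(t,x)+\eta b+q\cdot w+R,\qquad z'=q+\Gamma w+\zeta^\delta .$$
Then $-dy'=\bar f\,ds-z'\cdot dW$ on $[t,t+\eta]$. Using (\ref{rate}), we also have
\begin{equation}\label{ends}
R(t)=\eta F(\pi,\Gamma)+O(\delta),\qquad R(t+\eta)=\tfrac12w(t+\eta)\cdot\Gamma w(t+\eta).
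\end{equation}
Apply Lemma \ref{comp} on $[t,t+\eta]$ to this pair and to the solution $(y,z)$ that defines $u^\delta(t,x)$. The last argument of $\bar f$ is exactly $D_\delta z'$, so
$$|e|\le\varpi(\eta)+C\big(\sqrt\eta+|w|+|R|+|D_\delta R|\big).$$

Write $\|Y\|_s=\E[p(t,s)|Y|]$. By (\ref{mom}), $\|Y\|_s\le C\|Y\|_{s'}$ whenever $Y$ is $\mathcal F_{s'}$-measurable and $s'\le s$. The same estimate gives $\|w(s)\|_s\le C\sqrt\eta$ and $\|D_\delta w(s)\|_s\le C$, and hence $\|\bar f(s')\|_s\le C$. For $t\le s'\le s\le t+\eta$, expand the quadratic term of $R(s)$ around $w(s')$. Then (\ref{mom}) and (\ref{mom2}) give
$$\|R(s)-R(s')\|_s\le C\sqrt\eta\sqrt{\delta+s-s'}+C(\delta+s-s')\le C\sqrt\eta\sqrt{\delta+s-s'} .$$
We use this with $s'=t$ and with $s'=\max(t,s-\delta r)$. Since $|R(t)|\le C\eta$, we obtain
$$\|R(s)\|_s\le C\eta,\qquad\|D_\delta R(s)\|_s\le C\sqrt\eta+C\eta\,\delta^{-1/2}\bar\alpha\Big(\frac{s-t}\delta\Big).$$
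Consequently
\begin{equation}\label{err}
\int_t^{t+\eta}\|e(s)\|_s\,ds\le\eta\varpi(\eta)+C\eta^{3/2}.
\end{equation}

\emph{Step 3: identification of the limit.} By (\ref{flow}), (\ref{ends}), the inequality $u\le\Psi$ and Taylor's formula, at time $t+\eta$ we have
$$y-y'\le C\sqrt\delta+|u^\delta-u|(t+\eta,x+w)+C(\eta^2+\eta|w|+|w|^3).$$
By (\ref{mom}), the last term has norm $\|\cdot\|_{t+\eta}$ at most $C\eta^{3/2}$. The norm of the middle term tends to zero along our subsequence, by local uniform convergence, (\ref{mom}) and Chebyshev's inequality. The two histories are bounded, so they contribute $O(\sqrt\delta)$ to (\ref{dual}). Letting $\delta\to0$ in (\ref{dual}), and using (\ref{ends}) and (\ref{err}), we get
$$-\eta\big(b+F(\pi,\Gamma)\big)\le\eta\varpi(\eta)+C\eta^{3/2}.$$
Dividing by $\eta$ and letting $\eta\to0$ gives $b+F(\pi,\Gamma)\ge0$. If instead $u\ge\Psi$, the same argument gives the opposite inequality. So $u$ is a viscosity solution of (\ref{pde}).

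By uniqueness, the whole family $u^\delta$ converges to $u$. The convergence of $y^\delta$ now follows from (\ref{flow}) at rational times, continuity of paths and dominated convergence.

\emph{Step 4: convergence of $z^\delta$ in the convex case.} Write $(y,z)=(y^\delta,z^\delta)$, and fix $t$ at which (\ref{grad}) holds. Let $(y^a,z^a)$ solve the equation on $[t,T]$ with terminal value $h(X(T)+a)$ and history $(y,z)$. As in Step 1, $|y^a(t)-u^\delta(t,X(t)+a)|\le C\sqrt\delta$.

The pairs $(y^{\varepsilon a},z^{\varepsilon a})$ and $(y,z)\circ\tau$ have the same history and the same terminal value. Hence (\ref{dual}) and (\ref{grad}) show that
$$\varepsilon^{-1}\big(y^{\varepsilon a}(t)-y(t)\big)\to a\cdot z(t)\quad\text{in }L^1 .$$
Next compare $(y^{\varepsilon a},z^{\varepsilon a})$ with $(1-\varepsilon)(y,z)+\varepsilon(y^a,z^a)$. The convexity assumptions give $e\le0$ and $\hat y(T)\le C\varepsilon|a|^2$, so
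$$y^{\varepsilon a}(t)-y(t)\le\varepsilon\big(y^a(t)-y(t)\big)+C\varepsilon|a|^2 .$$
It follows that
$$a\cdot z^\delta(t)\le u^\delta(t,X(t)+a)-u^\delta(t,X(t))+C|a|^2+C\sqrt\delta .$$
Take for $a$ the coordinate vectors multiplied by $\pm\eta$. Let $\delta\to0$ and then $\eta\to0$. The Lipschitz function $u(t,\cdot)$ is almost surely differentiable at $X(t)$ for $t>0$, so dominated convergence completes the proof.
\end{proof}

\begin{rmk}
Without the convexity assumptions, we prove only that $z^\delta$ is bounded. The restriction to scalar $y$ is used through the positivity of $p$.
\end{rmk}

The theorem also covers the value of a recursive control problem.

\begin{cor}\label{control}
Let $f$ depend continuously on a further variable $v$ in a compact metric space, and satisfy (H3.1) uniformly in $v$. Assume (H3.2). Let $y^{\delta,v}$ be the solution under a progressively measurable control $v(\cdot)$. Then $\max_{v(\cdot)}y^{\delta,v}(0)\to u(0,x)$, where $u$ solves (\ref{pde}) for the generator $f^*=\max_vf$.
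\end{cor}
\begin{proof}
Let $(y^*,z^*)$ solve (\ref{main}) with generator $f^*$. Lemma \ref{comp}, with $e\ge0$, gives $y^*(0)\ge y^{\delta,v}(0)$. Equality holds for a measurable maximizer of $f$ along $(y^*,z^*)$, by uniqueness. Now apply Theorem \ref{limit} to $f^*$.
\end{proof}

For the generator $k|D_\delta z|$ we can allow path-dependent terminal values.

\begin{cor}\label{G}
Let $d=1$, $m>0$ and $f=k|\bar z|$. For $k\in\R$, put $\Sigma(k)=2F(1)>0$. Then
$$F(\Gamma)=\tfrac12\big(\Sigma(k)\Gamma^+-\Sigma(-k)\Gamma^-\big).$$
If $k>0$, then $\Sigma(-k)<1<\Sigma(k)$. In that case, for every bounded Lipschitz functional $\Phi$ on $C[0,T]$, the solution with terminal value $\Phi(W)$ and bounded deterministic history satisfies
\begin{equation}\label{Gexp}
\lim_{\delta\to0}y^\delta(0)=\sup\Big\{\E\,\Phi\Big(\int_0^\cdot\sigma\,dW\Big):\ \sigma>0,\ \Sigma(-k)\le\sigma^2\le\Sigma(k)\Big\},
\end{equation}
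where $\sigma$ ranges over progressively measurable processes.
\end{cor}
\begin{proof}
Dividing (\ref{cell}) by $\Gamma\ne0$ gives the cell problem for $\Gamma=1$, with $k$ replaced by $k\sgn\Gamma$. This proves the formula for $F$.

For $\Gamma=1$ and $Z=W+\zeta$, taking expectations in (\ref{cell}) gives $c_L=k\E\int_0^L|DZ|ds$. By (\ref{zeta}), the variable
$$\int_0^sDZ\,ds'=\int_0^\infty\bar\alpha(r)Z(s-r)dr$$
differs from $mW(s)$ by a term that is bounded in $L^1$, uniformly in $s$ and $L$. Thus $\E\int_s^{s+n}|DZ|ds'\ge m\sqrt{2n/\pi}-C\ge1$ for some fixed $n$. Hence $H(1)$ has the strict sign of $k$.

Suppose first that $\Phi$ is a bounded Lipschitz function of $W(t_1),\dots,W(t_n)$, where $t_1<\dots<t_n=T$. As in Step 1 above, $y^\delta(t_{n-1})$ is within $C\sqrt\delta$ of a function of $W(t_1),\dots,W(t_{n-1})$ that is bounded and Lipschitz uniformly in $\delta$. By Theorem \ref{limit}, this function converges locally uniformly to the one obtained by solving (\ref{pde}) on $[t_{n-1},t_n]$. By (\ref{dual}) and (\ref{mom}), using that limit as the terminal value at $t_{n-1}$ changes $y^\delta(0)$ by $o(1)$. Induction gives Peng's recursive definition of the $G$-expectation of $\Phi$ \cite{p}. This equals the right side of (\ref{Gexp}) by the representation theorem of \cite{dhp}.

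For general $\Phi$, let $W^n$ be the linear interpolation of $W$ with mesh $T/n$. Apply Doob's inequality to $\E^\Q_tW(T)$ on each mesh interval, and use (\ref{shadow}) and (\ref{mom}). For every $\Q$ arising from Lemma \ref{comp}, this gives
$$\E^\Q\|W-W^n\|_\infty^4\le Cn(\delta+T/n)^2 .$$
The martingales in (\ref{Gexp}) satisfy the same bound with $\delta=0$. Replace $\Phi(W)$ by $\Phi(W^n)$, let $\delta\to0$, and then let $n\to\infty$.
\end{proof}

\section{Application I: Recursive utility with exponential moving average}
We take up Example 1.1, with $d=1$ and $\alpha(dr)=e^{-r}dr$. Here the cell problem can be solved in closed form. For $k\in\R$, let
\begin{equation}\label{ray}
\nu(k)=\inf_{g(k)=0}\frac{\int_k^\infty\frac12g'(x)^2e^{-x^2}dx}{\int_k^\infty g(x)^2e^{-x^2}dx}>0
\end{equation}
be the principal Dirichlet eigenvalue of $-\frac12\partial_x^2+x\partial_x$ on $(k,\infty)$. The Hermite function $\mathsf H_\nu$ satisfies \cite[Chapter 10]{le}
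$$\mathsf H_\nu''-2x\mathsf H_\nu'+2\nu\mathsf H_\nu=0,\qquad\mathsf H_\nu'=2\nu\mathsf H_{\nu-1},\qquad\mathsf H_\nu(x)=(2x)^\nu(1+O(x^{-2}))\ \text{ as }x\to+\infty .$$
Up to a factor, it is the only solution that is square integrable against $e^{-x^2}$ near $+\infty$. So the principal eigenfunction is $\mathsf H_{\nu(k)}$, and $k$ is its largest zero.

\begin{prop}\label{ou}
For the exponential kernel, $\Sigma(k)=\nu(k)$ for all $k\in\R$. Hence, for $k>0$, the utility with generator $-k|D_\delta z|$ and bounded Lipschitz payoff $\Phi(W)$ satisfies
$$\lim_{\delta\to0}y^\delta(0)=\inf\Big\{\E\,\Phi\Big(\int_0^\cdot\sigma\,dW\Big):\ \sigma>0,\ \nu(-k)\le\sigma^2\le\nu(k)\Big\}.$$
\end{prop}
\begin{proof}
Write $\nu=\nu(k)$. For $x\ge k$ we have $e^{-x^2}\mathsf H_\nu'(x)=2\nu\int_x^\infty e^{-s^2}\mathsf H_\nu(s)ds>0$. Let $\Theta$ be the odd function given by
$$\Theta(x)=\nu\,\frac{\mathsf H_\nu(x+k)}{\mathsf H'_\nu(x+k)},\qquad x\ge0.$$
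It is $C^1$ on $\R$ and has the sign of $x$. By the asymptotic formula, $\Theta(x)-x$ is bounded. Hermite's equation gives
\begin{equation}\label{ric}
\Theta'=\nu-2x\Theta+2\Theta^2-2k|\Theta|\quad\text{on }\R .
\end{equation}
Let $dY=-\Theta(Y)ds+dW$ with $Y(0)=0$. Put $\zeta'=\Theta(Y)-Y$ and $Z=W+\zeta'$. The process $\bar Z=W-Y$ starts at zero and has derivative $\Theta(Y)=Z-\bar Z$. It is therefore the exponential moving average of $Z$, and so
$$B+D\zeta'=DZ=\Theta(Y).$$
Let $V(x)=\int_0^x(\Theta(x')-x')dx'$. By It\^o's formula and (\ref{ric}),
$$dV(Y)=\zeta'dW+\big(\tfrac12(\nu-1)-k|\Theta(Y)|\big)ds .$$
That is,
$$V(Y(L))+\int_0^Lk|B+D\zeta'|ds=\tfrac12(\nu-1)L+\int_0^L\zeta'dW .$$
This is the cell problem for $\Gamma=1$, except for its terminal value. Lemma \ref{comp} gives
$$\big|c_L-\tfrac12(\nu-1)L\big|\le\E^\Q|V(Y(L))|\le C\,\E^\Q|Y(L)| .$$
Finally, $Y(L)=\int_0^Le^{-(L-s)}(dW-\zeta'ds)$. Both $\zeta'$ and the $\Q$-drift of $W$ are bounded, so the right side above is bounded in $L$. Thus $H(1)=\frac12(\nu-1)$ and $\Sigma(k)=\nu$. The last assertion is Corollary \ref{G} applied to $(-y,-z)$.
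\end{proof}

\begin{rmk}
The stationary variance of $B$ is $\frac12$, so Gaussian averaging would predict the variances $1\pm2k/\sqrt\pi$. The lower one is negative once $k>\sqrt\pi/2$, whereas $\nu(-k)$ is always positive. The upper one is also wrong: since $\mathsf H_2(x)=4x^2-2$, we have $\nu(1/\sqrt2)=2$, against the predicted $1+\sqrt{2/\pi}\approx1.80$.

Taking $g(x)=\min(1,x+k)$ in (\ref{ray}) gives $\nu(-k)\le e^{-(k-1)^2}$ for $k\ge1$. Hence the Gaussian decay in $K$ of the ellipticity constant in (\ref{ell}) cannot be avoided.
\end{rmk}

\section{Application II: Pension fund with delayed surplus}
In Example 1.2, $d=1$ and $\alpha$ is the unit mass at $1$. Let $r_0$ be the interest rate, $\lambda$ the risk premium and $c$ a constant running cost. For a Lipschitz surplus rule $g$, the wealth that meets the guarantee $h(X(T))$ satisfies
\begin{equation}\label{fund}
dy=\Big\{r_0y+\lambda z-g\Big(\frac{y(t)-y(t-\delta)}{\sqrt\delta}\Big)-c\Big\}dt+z\,dW,\qquad y(T)=h(X(T)).
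\end{equation}
As in \cite[Section 5]{ch}, no portfolio constraint is imposed. There is no delay in $z$, and in this case Gaussian averaging is correct.

\begin{prop}
Under (H3.2), the solution of Eq.(\ref{fund}) satisfies $\E\sup_t|y^\delta(t)-Y(t)|^2\to0$, where $(Y,Z)$ solves the classical BSDE
$$dY=\{r_0Y+\lambda Z-\bar g(Z)-c\}dt+Z\,dW,\qquad Y(T)=h(X(T)),$$
and $\bar g(q)=\E\,g(q\mathcal N)$.
\end{prop}
\begin{proof}
The left side of (\ref{cell}) does not contain $\zeta$, and $B(s)$ is standard normal for $s\ge1$. Taking expectations gives $H=-r_0y-\lambda q+\bar g(q)+c$. So Eq.(\ref{pde}) is semilinear, and its solution satisfies $Y(t)=u(t,X(t))$ by the nonlinear Feynman--Kac formula \cite{pp}. Theorem \ref{limit} now applies.
\end{proof}

For the participation rule $g(x)=kx^+$ with $k>0$, we get $\bar g(q)=k|q|/\sqrt{2\pi}$. Up to sign, this is the generator by which Chen and Epstein \cite{ce} model drift ambiguity. The limiting reserve $Y(0)$ is the largest reserve, without surplus, over all risk premium processes with values in $[\lambda-k/\sqrt{2\pi},\,\lambda+k/\sqrt{2\pi}]$.

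\section{Application III: Optimization of a linear delayed system}
We finish with Example 1.3, again with $d=1$ and $\alpha$ the unit mass at $1$. The problem is to maximize $y(0)$ over controls $|v(t)|\le k$, where
\begin{equation}\label{lin}
-dy=v(t)\,\frac{z(t)-z(t-\delta)}{\sqrt\delta}\,dt-z\,dW,\qquad y(T)=h(X(T)).
\end{equation}
For a constant control, (\ref{cell}) and (\ref{zeta}) give $c_L=v\,\E\int_{L-1}^L\zeta\,ds=O(1)$. Hence $H=0$ and $y^\delta(0)\to\E h(X(T))$. By Corollary \ref{control}, on the other hand, the feedback $v(t)=k\sgn(z(t)-z(t-\delta))$ is optimal, and the value converges to the $G$-expectation of Corollary \ref{G}. We have no closed formula for its variances, but the following expansion shows that Gaussian averaging fails even for arbitrarily small $C^2\delta$.

\begin{prop}
For the pointwise delay, as $k\to0$ in $\R$,
$$\Sigma(k)=1+2\sqrt{\frac2\pi}\,k+\Big(2-\frac4\pi\Big)k^2+O(|k|^{7/3}).$$
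\end{prop}
\begin{proof}
Take $\Gamma=1$, $|k|\le1$ and $L\ge2$. By (\ref{zeta}), $|D\zeta|\le2|k|$. We use
$$\big||x+x'|-|x|-x'\sgn x\big|\le2|x'|1_{\{|x|\le|x'|\}},\qquad\mathbb P(|B(s)|\le2|k|)\le\frac{C|k|}{\sqrt{\min(s,1)}} .$$
The variable $\sgn B(s)$ is centred and independent of $\zeta(s-1)$. Taking expectations in (\ref{cell}) therefore gives
$$c_L=\sqrt{2/\pi}\,kL+k\,\E\int_0^L\zeta\sgn B\,ds+O(|k|+|k|^3L).$$
Let $M(s)=\int_0^s\sgn B\,dW$. Multiplying (\ref{cell}) by $M(L)$ and taking expectations, we get
$$\E\int_0^L\zeta\sgn B\,ds=k\int_0^L\E\big[M(s)|B(s)+D\zeta(s)|\big]ds=k\int_0^L\E\big[M(s)|B(s)|\big]ds+O(k^2L^{3/2}).$$
For $s\ge2$, the Clark--Ocone formula and the arcsine formula for the signs of two correlated Gaussian variables give
$$\E\big[M(s)|B(s)|\big]=\int_{s-1}^s\E[\sgn B(s')\sgn B(s)]ds'=\frac2\pi\int_0^1\arcsin x\,dx=1-\frac2\pi .$$
Together with (\ref{rate}), this yields
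$$H(1)=\sqrt{2/\pi}\,k+(1-2/\pi)k^2+O\big(|k|/L+|k|^3\sqrt L\big).$$
Choose $L=|k|^{-4/3}$ and recall that $\Sigma(k)=1+2H(1)$.
\end{proof}

The first two terms form Leland's modified variance \cite{l}. The third comes from the correction $\zeta$.

\end{document}
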